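# Quantized Federated Learning at Equilibrium: PPAD-Completeness and a Sharp Precision Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**—Federated learning (FL) on low-power devices often evaluates gradients at stochastically rounded weights and applies them to a full-precision copy. Existing analyses guarantee that the loss reaches an error floor, but not that training ever settles. An equilibrium of this procedure always exists, and without rounding it is found at a linear rate whenever the loss is smooth and strongly convex. In this paper, the complexity of reaching an equilibrium with $n$-bit weights is determined. First, a dichotomy is proved for regularized generalized linear models. A quadratic loss gives a convex program, whereas every other smooth convex loss, including the logistic loss, gives a PPAD-hard problem at every precision level and with a bounded condition number. Second, an unconditional threshold is derived for $L$-smooth, $\mu$-strongly convex losses of $d$ weights. With $\rho=1-\mu/L$, a residual of order $\rho^2L2^{-n}$ is reached with a number of gradient evaluations that does not depend on $d$. A residual smaller by a constant factor forces every randomized algorithm to make $2^{\Omega(\rho^2d)}$ evaluations. For $L\le2\mu$, a matching algorithm shows that this exponent is optimal. Hence, the energy needed for convergence becomes exponential within a constant number of bits, whatever the number of devices, local iterations, and uplink bits.

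## I. Introduction

Training a quantized neural network (QNN) usually follows the straight-through rule [2], [3]. The weights are rounded, the gradient is computed at the rounded point, and the result is applied to unrounded weights. Kim, Saad, Mozaffari, and Debbah [1] built an energy-efficient FL system on the stochastic version of this rule. They optimized the energy and the number of rounds spent until convergence, using a bound that contains a quantization term which does not decay with time.

Several works have studied such floors. The work in [4] derived a floor for convex losses and observed that it vanishes for quadratic ones. Floors with matching examples were recently given for related methods in [5], [6]. However, these results compare training with the optimum of the unquantized loss. They do not say whether training reaches a rest point of its own. For round-to-nearest, fixed points can fail to exist [7], and weights oscillate in practice [8]. Positive results are known under structural assumptions on the network or the data [9], [10].

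Stochastic rounding appears to be better behaved. Its expected update is continuous, so an equilibrium exists, and the residual can be estimated on the devices. One may therefore expect that a smaller step size, momentum, or a better algorithm will reach that equilibrium, at least for strongly convex losses. We are not aware of any earlier result on the complexity of this task.

The main result of this paper is that no efficient algorithm can do so, together with the point at which the difficulty begins. Our contributions are as follows.

- We prove that reaching an equilibrium of a regularized generalized linear model is PPAD-hard unless the loss is quadratic. The reduction uses the variance of the rounding error to send a signal from one group of weights to another with no reaction on the sender. A gradient field cannot have such one-way couplings.
- We show that the smallest efficiently attainable residual is $\Theta(\rho^2L2^{-n})$. Below this level, every algorithm needs $2^{\Omega(\rho^2d)}$ gradient evaluations. The bound is exponential in $d$ for every fixed condition number above one.
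- We give an algorithm that matches this exponent for $L\le 2\mu$, and we draw design insights on precision and rounding.

Our lower bounds start from the hardness results of [11] and [12]. Representing a real number by the average of many discrete choices is an idea from lower bounds for many-player games [12], [13]. What is new here is that these hard problems can be realized by rounding the argument of a strongly convex function, whose gradient is itself strongly monotone.

Section II describes the model. Section III states the results, Section IV discusses them, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

We write $|v|$ for the Euclidean norm and $|v|_1,|v|_\infty$ for the usual $\ell_1$ and $\ell_\infty$ norms. For $v\in\mathbb R^k$, $\|v\|=|v|/\sqrt k$ is the root-mean-square norm.

### A. Quantized Neural Networks

The weights lie in $\mathcal W=[-1,1]^d$, and $\Pi$ denotes clipping to $\mathcal W$. For precision level $n\ge1$, let $\Delta=2^{1-n}$ and $\mathcal G=\Delta\mathbb Z^d\cap\mathcal W$. The stochastic quantizer of [1] can be written as
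$$Q(w)_i=\Delta\lfloor w_i/\Delta+U_i\rfloor ,$$
where the $U_i$ are independent and uniform on $[0,1)$. We write $Q_U$ when $U$ matters.

**Lemma 1.** *We have $\mathbb E\,Q(w)=w$ and $\operatorname{Var}Q(w)_i\le\min\{\Delta^2/4,\ \Delta|w_i|\}$. Moreover, with $s=\|w-w'\|$,*
$$\mathbb E|Q_U(w)_i-Q_U(w')_i|=|w_i-w_i'|,\qquad \mathbb E\|Q_U(w)-Q_U(w')\|^2\le s^2+\Delta s. \tag{1}$$

*Proof.* Let $w_i\ge w_i'$ and $z=(w_i-w_i')/\Delta$. The integer $(Q_U(w)_i-Q_U(w')_i)/\Delta$ equals $\lfloor z\rfloor$ or $\lfloor z\rfloor+1$ and has mean $z$. Its variance is thus at most $\min\{1/4,z\}$. Averaging over $i$ gives (1). Comparing with $Q(0)=0$ gives the other claims. ∎

### B. FL Model

The global loss is $F=\sum_kp_kF_k$, where $F_k$ is the loss of device $k$.

**Assumption 1.** *$F:\mathbb R^d\to\mathbb R$ is $L$-smooth and $\mu$-strongly convex, with $0<\mu<L$. We set $\rho=1-\mu/L$.*

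In a local iteration, a device subtracts from $w$ a multiple of a stochastic gradient taken at $Q(w)$, and it clips the result [1]. Averaged over devices and rounding, the direction used is
$$g(w)=\mathbb E\,\nabla F(Q(w)).$$
We define the mean update and its *residual* by
$$\Psi(w)=\Pi\big(w-g(w)/L\big),\qquad r(w)=L\|w-\Psi(w)\|.$$
The residual is the usual projected-gradient measure of stationarity, with $g$ in place of $\nabla F$.

A point with $r(w)=0$ is an *equilibrium*. Equivalently, $\langle g(w),v-w\rangle\ge0$ for all $v\in\mathcal W$. Equilibria are the rest points of the mean training dynamics, and one exists by Brouwer's theorem.

**Lemma 2.** *The map $S(w)=w-\nabla F(w)/L$ is $\rho$-Lipschitz, and $\Psi(w)=\Pi(\mathbb E\,S(Q(w)))$. With $s=\|w-w'\|$,*
$$\|\Psi(w)-\Psi(w')\|\le\rho\sqrt{s^2+\Delta s}\le(\rho+\tfrac14)s+\rho^2\Delta. \tag{2}$$

*Proof.* The map $LS$ is the gradient of the convex, $(L-\mu)$-smooth function $\frac L2|w|^2-F(w)$. The formula for $\Psi$ follows from unbiasedness. The first inequality follows from (1) and Jensen's inequality. The second uses $\rho\sqrt{\Delta s}\le s/4+\rho^2\Delta$. ∎

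Without rounding, $\Psi$ is a contraction. Lemma 2 shows that rounding can destroy this property only at small scales.

### C. Computing Model

A *query* is one forward and backward pass. It takes $q\in\mathcal G$ and returns $F(q)$ and $\nabla F(q)$ exactly. An algorithm may choose its queries adaptively and at random, may use unlimited computation and communication, and may output any point of $\mathcal W$.

Giving all devices the same loss shows that a lower bound in this model applies to every FL scheme with $n$-bit weights. A scheme with $T$ rounds, $K$ devices per round, and $I$ local iterations makes $TKI$ queries.

We also consider explicitly given generalized linear models,
$$F(w)=\sum_j\omega_j\,\ell(\langle a_j,w\rangle+b_j)+\frac\mu2|w|^2,\qquad\omega_j>0, \tag{3}$$
with rational data. The offset $b_j$ can be viewed as the feature of a frozen bias weight. Logistic regression is the case $\ell(z)=\log(1+e^{-z})$, with the label absorbed into $(a_j,b_j)$. In this setting, the algorithm sees all the data and may compute at any precision.

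## III. Complexity of Reaching Equilibrium

### A. Generalized Linear Models

**Theorem 1.** *Let $\ell$ be convex and twice continuously differentiable, with $\ell''$ bounded.*

1. *If $\ell$ is a polynomial of degree at most two, then $g=\nabla F$ for every model (3). The only equilibrium is the minimizer of a strongly convex quadratic over $\mathcal W$.*
2. *Otherwise, there are constants $\mu,L,c>0$, depending only on $\ell$, such that for every fixed $n\ge1$ it is PPAD-hard to find $w\in\mathcal W$ with*
$$L\,|w-\Psi(w)|_\infty\le c\Delta .$$
*This holds for models (3) that satisfy Assumption 1 and have at most three nonzero entries in each $a_j$. If $\ell'$ is computable in polynomial time, the problem on these models is PPAD-complete.*

*Proof.* See Appendix B. ∎

Thus, finding a rest point of quantized logistic regression is as hard as finding a Nash equilibrium, although the loss itself can be minimized in polynomial time.

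The mechanism can be seen on two weights whose values within a grid cell are $u$ and $1-u$. Their sum does not depend on $u$, so a sample that reads only this sum exerts no force along $u$. However, the rounded sum has variance $2u(1-u)$. If $\ell'$ is not affine, this variance changes the expected gradient of any third weight in the same sample.

### B. Smooth and Strongly Convex Losses

We next derive bounds that need no complexity assumption. Let $a=(L+\mu)/2$ and $b=(L-\mu)/2$. The following lemma shows that gradients on the grid need not look conservative.

**Lemma 3.** *Let $h:\mathcal G\to\mathbb R^d$ satisfy $|h(q)|_\infty\le b\Delta/8$ and $|h(q)-h(q')|^2\le\frac{b^2}2|q-q'|^2$. Then some $F$ satisfying Assumption 1 has*
$$F(q)=\tfrac a2|q|^2,\qquad\nabla F(q)=aq+h(q)\qquad\text{for all }q\in\mathcal G.$$

*Proof.* We apply Fact 3 of Appendix A with smoothness $2b$, values $\frac b2|q|^2$, and gradients $bq+h(q)$. With $z=q-q'$, its condition becomes
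$$\tfrac12\langle h(q)+h(q'),z\rangle+\frac{|h(q)-h(q')|^2}{4b}\le\frac b4|z|^2 .$$
Since $z\in\Delta\mathbb Z^d$, we have $\Delta|z|_1\le|z|^2$. Hence each term on the left is at most $\frac b8|z|^2$. Adding $\frac\mu2|w|^2$ to the interpolant gives $F$. ∎

We define the *critical residual* as
$$\epsilon^*=\rho^2L\Delta=\frac{(L-\mu)^2}{L}\,2^{1-n}.$$

**Theorem 2.** *There are absolute constants $c,C>0$ such that the following hold under Assumption 1, for every $n\ge1$.*

*(a) Let $w_{t+1}=\Pi(w_t-\hat g_t/L)$, where $\hat g_t$ averages $K$ independent estimates. Each estimate draws its own $Q(w_t)$, is unbiased for $\nabla F(Q(w_t))$, and has noise variance at most $\sigma^2$ in $\|\cdot\|$. Suppose that*
$$K\ge\frac{64\sigma^2+16L^2\Delta^2}{(\epsilon^*)^2},\qquad T\ge\frac{16\,(F(w_0)-\min_{\mathcal W}F)}{Ld\Delta^2}+4\log\frac{16}{\rho^2\Delta}.$$
*Then $\mathbb E\,r(w_t)\le5\epsilon^*$, where $t=T$ if $\rho\le\frac12$, and $t$ is uniform on $\{0,\dots,T-1\}$ otherwise.*

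*(b) Suppose that $\rho^2d\ge C$. Any randomized algorithm that, for every $F$, returns $w$ with $r(w)\le c\,\epsilon^*$ with probability at least $2/3$ makes at least $2^{c\rho^2d}$ queries on some $F$.*

*(c) Suppose that $\rho\le\frac12$ and $0<\theta\le1$. Some algorithm returns $w$ with $r(w)\le\theta\epsilon^*$, with probability at least $2/3$, using*
$$\operatorname{poly}(n,1/\rho,1/\theta)\cdot2^{O(\rho^2d/\theta^4)}\quad\text{queries}.$$

*Proof.* See Appendices C, D, and E. ∎

Part (a) is FedAvg with one local iteration and clipping at the base station. Its noise term covers minibatches, device sampling under non-iid data, and unbiased uplink quantization.

Parts (a) and (b) show that this simple scheme attains the smallest residual that any efficient method can attain, up to a constant factor. Parts (b) and (c) show that, just below this level and for $L\le2\mu$, the query complexity is $2^{\Theta(\rho^2d)}$ up to the stated polynomial factor.

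## IV. Analysis and Design Insights

**Precision and energy.** For a target residual $\epsilon$, let $n^*=\log_2(\rho^2L/\epsilon)$. If $n\ge n^*+4$, then $5\epsilon^*\le\epsilon$, and Theorem 2(a) applies. If $n\le n^*-C'$ for a suitable absolute constant $C'$, then $TKI\ge2^{c\rho^2d}$ in the worst case. Every local iteration consumes energy, so the energy until convergence is then exponential. No choice of $I$, $K$, or the uplink precision compensates for the missing bits.

For the coarsest format the effect is global. Every point satisfies $r(w)\le2L$. When $n=1$ and $L\ge2\mu$, no efficient algorithm improves this trivial bound by more than a constant factor.

**Surrogate losses.** Straight-through training is often explained as descent on a modified objective. Finding an approximate stationary point of an efficiently computable smooth function on a box lies in $\mathrm{PPAD}\cap\mathrm{PLS}$ [14]. By Theorem 1, unless $\mathrm{PPAD}\subseteq\mathrm{PLS}$, logistic regression has no such surrogate whose approximate stationary points are approximate equilibria.

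**Other rounding rules.** Consider any unbiased rule that rounds the coordinates independently onto $\mathcal G$ with variance $O(\Delta^2)$. Appendix D applies with block size $O(\rho^{-4})$ and gives the bound $2^{\Omega(\rho^4d)}$. Thus, changing the rounding probabilities does not remove the obstacle.

Moving the grid does remove it. With classical subtractive dither [15], the device evaluates the gradient at $Q_U(w)-\Delta(U-\frac12)$, which is uniform on a cube centered at $w$. The mean direction is then the gradient of an average of translates of $F$. This average satisfies Assumption 1, so the mean update is a $\rho$-contraction for every $n$.

**Scope.** Our results concern whether training settles. They do not prevent the loss from quickly reaching the floors of [1], [4]. The hard instances are worst-case instances, and the constants are not optimized. Round-to-nearest and quantized activations are not covered.

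## V. Conclusion

We have characterized the complexity of reaching an equilibrium in stochastically quantized training. For generalized linear models, the problem is PPAD-hard for every smooth convex loss that is not quadratic. For general smooth and strongly convex losses, we have located the residual at which the cost becomes exponential, up to a constant factor. We have also determined the exponent when $L\le2\mu$. Whether $2^{O(d)}$ queries suffice uniformly over large condition numbers remains open, as does the case of round-to-nearest.

## Appendix

### A. Known Results

**Fact 1 (Pure-Circuit [11]).** An instance consists of nodes and gates, and each node is the output of exactly one gate. A solution assigns $0$, $1$, or $\bot$ to each node so that the following hold.

- NOT: if the input is in $\{0,1\}$, the output is its negation.
- NOR: if both inputs are $0$, the output is $1$. If some input is $1$, the output is $0$.
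- PURIFY: at least one of the two outputs is in $\{0,1\}$. If the input is in $\{0,1\}$, both outputs equal it.

Finding a solution is PPAD-complete. This remains true when the graph with arcs from gate inputs to gate outputs has in-degrees and out-degrees at most two.

**Fact 2 (Euclidean Brouwer problem [12], building on [16]).** There are constants $\lambda\ge2$, $\epsilon_0\in(0,1)$, and $c_0>0$ such that the following holds for all large $k$. Suppose a randomized algorithm, given query access to any $\lambda$-Lipschitz map $\varphi:[0,1]^k\to[0,1]^k$, finds $y$ with $\|\varphi(y)-y\|\le\epsilon_0$ with probability at least $2/3$. Then it makes at least $2^{c_0k}$ queries in the worst case.

**Fact 3 (Interpolation [17]).** Finitely many triples $(x_i,f_i,g_i)$ are points, values, and gradients of a convex $L'$-smooth function on $\mathbb R^d$ if and only if, for all $i,j$,
$$f_i\ge f_j+\langle g_j,x_i-x_j\rangle+\frac{|g_i-g_j|^2}{2L'}.$$

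### B. Proof of Theorem 1

If $\ell$ is quadratic, then $\nabla F$ is affine, and part 1 follows from $\mathbb E\,Q(w)=w$. For sparse samples, $g$ can be computed by enumerating the roundings in each sample. The map $\Psi$ is then an efficiently computable Lipschitz self-map of a box, which gives membership in PPAD. It remains to prove hardness.

Let $\ell''\le H$. Since $\ell'$ is continuous and not affine, there are $\beta$ and $s$ with
$$D:=\ell'(\beta+s)+\ell'(\beta-s)-2\ell'(\beta)\ne0 .$$
We use the coordinates $x=(\mathbf 1-w)/\Delta\in\mathcal X=[0,2^n]^d$ and write $F(w)=\Delta^2\tilde F(x)$. Then $Q$ becomes unbiased rounding to adjacent integers. Smoothness and strong convexity are unchanged, and the residual is divided by $\Delta$. The *mean field* of a function is the expectation of its gradient at the rounded point.

*Step 1: An auxiliary loss.* Take an instance from Fact 1. To each node $v$ we attach an affine function $\Phi_v(z)=c_v+\sum_{p\to v}c_{pv}z_p$, with $c_{pv}=\pm1$, as follows:

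| Role of $v$ | $\Phi_v(z)$ |
|---|---|
| Output of NOT with input $p$ | $z_p-\frac12$ |
| Output of NOR with inputs $p,p'$ | $z_p+z_{p'}-\frac12$ |
| First output of PURIFY with input $p$ | $\frac13-z_p$ |
| Second output of PURIFY with input $p$ | $\frac23-z_p$ |

Each node receives three coordinates $x_v=(x_{v1},x_{v2},x_{v3})$ and a penalty
$$P(x_v)=\tfrac12(x_{v1}+x_{v2}-1)^2+\tfrac12(x_{v1}+x_{v3}-\tfrac12)^2 .$$
Set $\mu=1/100$ and $\gamma_v=c_v-\sum_{p\to v}4c_{pv}\ell'(\beta)/D$. For constants $\tau$ and $M$ chosen below, define
$$\begin{aligned}F_0(x)={}&M\sum_vP(x_v)+\frac\mu2|x|^2+\sum_v\gamma_vx_{v1}\\&+\frac4{\tau|D|}\sum_{p\to v}\ell\big(\beta+s(x_{p1}+x_{p2}-1)+\tau c_{pv}\operatorname{sgn}(D)\,x_{v1}\big).\end{aligned}$$
Let $g_0$ be its mean field. Since $P$ is quadratic, block $v$ of $g_0$ equals $M\nabla P(x_v)+f_v(x)$, where $f$ is the mean field of the other terms.

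The degrees are bounded and $\ell'$ is Lipschitz. Therefore $|f(x)|_\infty\le C_\tau(1+|x|_\infty)$ on $\mathcal X$. By (1), $g_0$ is Lipschitz in $|\cdot|_\infty$ with some constant $C_{\tau,M}$. Neither constant depends on $n$ or on the circuit.

In Steps 2–4, we suppose that $x\in\mathcal X$ satisfies
$$\langle g_0(x)+e,\ y-x\rangle\ge0\quad\text{for all }y\in\mathcal X,\qquad\text{where }|e|_\infty\le\tfrac1{100}. \tag{4}$$

*Step 2: Each block is close to a segment.* Define
$$u_v=\min\{x_{v1},\tfrac12\},\qquad\bar x_v=(u_v,\,1-u_v,\,\tfrac12-u_v),\qquad\xi_v=|x_v-\bar x_v|_\infty .$$
Let $\alpha_1,\alpha_2$ be the two expressions squared in $P(x_v)$. If $x_{v1}\le\frac12$, then $x_v-\bar x_v=(0,\alpha_1,\alpha_2)$. Otherwise, $x_{v1}-\frac12$ and $x_{v3}$ are nonnegative and sum to $\alpha_2$. In both cases $\xi_v\le|\alpha_1|+|\alpha_2|$. Hence
$$\langle\nabla P(x_v),x_v-\bar x_v\rangle=\alpha_1^2+\alpha_2^2\ge\xi_v^2/2 .$$
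Let $\xi=\max_v\xi_v$, so that $|x|_\infty\le1+\xi$. We apply (4) with $y$ obtained from $x$ by replacing a maximizing block with $\bar x_v$. This gives
$$M\xi^2/2\le3\xi\,\big(C_\tau(2+\xi)+1\big).$$
For $M>6C_\tau$, it follows that $\xi\le(12C_\tau+6)/(M-6C_\tau)$.

*Step 3: The force along the segment.* Let $z_v=4u_v(1-u_v)\in[0,1]$. Let $\psi_v$ be the inner product of block $v$ of $g_0(x)+e$ with $\zeta=(1,-1,-1)$. We examine each contribution to $\psi_v$.

The penalty contributes zero, because $P$ is constant along $\zeta$. Arcs leaving $v$ also contribute zero, because their gradient in block $v$ is a multiple of $(1,1,0)$.

An arc $p\to v$ contributes $4c_{pv}/D$ times the expectation of $\ell'$ at the rounded argument. At $\bar x_p$, the rounded sum of the first two coordinates equals $2$ with probability $u_p(1-u_p)$. It equals $0$ with the same probability, and $1$ otherwise. By (1), and since $x_{v1}\le1$ when $\xi\le\frac12$, the expectation differs from
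$$\ell'(\beta)+D\,u_p(1-u_p)$$
by at most $H(\tau+2|s|\xi)$. The constant $\ell'(\beta)$ is cancelled by $\gamma_v$.

The term $\frac\mu2|x|^2$ contributes at most $2\mu$ in absolute value when $\xi\le\frac16$, and $e$ contributes at most $3/100$. Therefore
$$|\psi_v-\Phi_v(z)|\le\frac5{100}+\frac{8H}{|D|}(\tau+2|s|\xi).$$
We choose first $\tau$ small and then $M$ large, so that $\xi\le1/20$ and the right side is at most $1/12$.

*Step 4: Decoding.* Assign $0$ to $v$ if $x_{v1}=0$, assign $1$ if $x_{v3}=0$, and assign $\bot$ otherwise. The first two cases are exclusive because $\xi\le1/20$. Value $0$ implies $z_v=0$, and value $1$ implies $z_v\ge1-4\xi^2\ge0.99$.

All coordinates are below $2\le2^n$, and $x_{v2}>0$. If $x_{v1}>0$, a short move along $-\zeta$ is feasible, so (4) gives $\psi_v\le0$. If $x_{v3}>0$, a short move along $\zeta$ is feasible, so $\psi_v\ge0$. Consequently,
$$\Phi_v(z)\ge\tfrac16\ \Rightarrow\ v\text{ has value }0,\qquad\Phi_v(z)\le-\tfrac16\ \Rightarrow\ v\text{ has value }1 .$$
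The table now gives the NOT and NOR conditions, as well as the PURIFY condition for inputs in $\{0,1\}$. For an arbitrary PURIFY input, the first output is $1$ if $z_p\ge\frac12$, and the second is $0$ if $z_p\le\frac12$. Thus the assignment solves the circuit.

*Step 5: Conversion to the form (3).* Up to a constant, $\frac\mu2|x|^2$ equals $\frac\mu2|w|^2/\Delta^2$ plus a linear function. Hence the only terms of $F_0$ not of the required form are squares and linear terms.

Choose $\beta_0,\beta_1$ with $\ell''(\beta_0)>0$ and $\ell'(\beta_1)\ne0$. For an affine expression $y$ and a small $\nu>0$, we make the replacements
$$\frac{y^2}2\ \mapsto\ \frac{\ell(\beta_0+\nu y)+\ell(\beta_0-\nu y)}{2\nu^2\ell''(\beta_0)},\qquad y\ \mapsto\ \frac{\ell\big(\beta_1+\nu\operatorname{sgn}(\ell'(\beta_1))\,y\big)}{\nu|\ell'(\beta_1)|}.$$
The linear terms are replaced one coordinate at a time. As $\nu\to0$, the derivatives converge to those of the original terms, uniformly on bounded sets. The second derivatives in $y$ are at most $H/\ell''(\beta_0)$ and $O(\nu)$, respectively.

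We take $\nu$ small, depending only on $\ell$ and $n$, and perturb the finitely many distinct parameters to rationals. The result $\tilde F$ yields a model (3) with at most three nonzero features per sample. It satisfies $|\nabla\tilde F-\nabla F_0|_\infty\le1/200$ on $\mathcal X$. Each coordinate occurs in a bounded number of samples, so $\tilde F$ is $L$-smooth for some $L\ge1$ that depends only on $\ell$.

Finally, let $x$ have $\ell_\infty$ residual at most $c$ for $\tilde F$. We compute $\hat g$ within $c$ of the mean field of $\tilde F$ at $x$, which requires only finitely many fixed values of $\ell'$. Let $x'$ be the projection of $x-\hat g/L$ onto $\mathcal X$. Then $L|x'-x|_\infty\le2c$, and
$$\langle\hat g+L(x'-x),\ y-x'\rangle\ge0\quad\text{for all }y\in\mathcal X .$$
The first vector differs from $g_0(x')$ by at most $3c+2cC_{\tau,M}+1/200$ in $|\cdot|_\infty$. For small $c$, the point $x'$ satisfies (4), and Step 4 recovers a solution of the circuit. ∎

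### C. Proof of Theorem 2(a)

Let $\delta=\rho^2\Delta$, $z_t=\|w_t-\Psi(w_t)\|$, and $e_t=\|\hat g_t-g(w_t)\|/L$. By Lemma 1, one estimate has variance at most $\sigma^2+L^2\Delta^2/4$. The choice of $K$ thus gives $\mathbb E\,e_t^2\le(\delta/8)^2$. Also, $\|w_{t+1}-\Psi(w_t)\|\le e_t$.

If $\rho\le\frac12$, then (2) gives
$$z_{t+1}\le e_t+\tfrac34(z_t+e_t)+\delta .$$
Since $z_0\le2$, we obtain $\mathbb E\,z_T\le2(3/4)^T+\frac{39}8\delta\le5\delta$.

For $\rho>\frac12$, we use the inexact-oracle argument of [18]. Smoothness at $q=Q(w)$, followed by convexity, gives
$$F(v)\le F(w)+\langle\nabla F(q),v-w\rangle+\tfrac L2|v-q|^2 .$$
Taking expectations for fixed $v$ and $w$ yields
$$F(v)\le F(w)+\langle g(w),v-w\rangle+\tfrac L2|v-w|^2+Ld\Delta^2/8 .$$
The projection gives $\langle\hat g_t,w_{t+1}-w_t\rangle\le-L|w_{t+1}-w_t|^2$. With Young's inequality, we obtain
$$\tfrac14\|w_{t+1}-w_t\|^2\le\frac{F(w_t)-F(w_{t+1})}{Ld}+\frac{\Delta^2}8+e_t^2 .$$
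Averaging over $t<T$ gives $\mathbb E\|w_{t+1}-w_t\|^2\le(\frac14+\frac12+\frac1{16})\Delta^2\le\Delta^2$. Hence $\mathbb E\,z_t\le\frac98\Delta\le5\delta$. Since $r(w_t)=Lz_t$, both cases are proved. ∎

### D. Proof of Theorem 2(b)

Take the constants of Fact 2, and set
$$t=\frac{b^2}{2\lambda^2a^2},\qquad B=\Big\lceil\frac{8\lambda^2}{t\epsilon_0^2}\Big\rceil,\qquad k=\lfloor d/B\rfloor .$$
Since $\rho/2\le b/a\le\rho$, we have $t=\Theta(\rho^2)$ and $k=\Theta(\rho^2d)$. We first assume $d=kB$ and divide the coordinates into $k$ blocks of size $B$.

*The instance.* For $w\in\mathcal W$, let $y_j(w)$ be the average of block $j$, divided by $t\Delta$ and clipped to $[0,1]$. Given $\varphi$ as in Fact 2, define
$$h_i(q)=-at\Delta\,\varphi_j(y(q))\qquad\text{for }i\text{ in block }j .$$
We check the conditions of Lemma 3. First, $|h|_\infty\le at\Delta\le b\Delta/8$, because $\lambda\ge2$ and $b\le a$. Second, $|y_j(q)-y_j(q')|\le1$ for all $j$, so
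$$\begin{aligned}|h(q)-h(q')|^2&\le a^2t^2\Delta^2B\lambda^2\,|y(q)-y(q')|_1\\&\le a^2t\lambda^2\Delta\,|q-q'|_1\le a^2t\lambda^2|q-q'|^2=\tfrac{b^2}2|q-q'|^2 .\end{aligned}$$
Lemma 3 provides a loss $F$. Each query to $F$ can be answered with one query to $\varphi$.

*Its near-equilibria.* Let $\bar\varphi(w)=\mathbb E\,\varphi(y(Q(w)))\in[0,1]^k$, and let $\tilde\varphi(w)\in[0,1]^d$ repeat each entry of $\bar\varphi(w)$ over its block. Then
$$g(w)=a\big(w-t\Delta\tilde\varphi(w)\big).$$
The point $w-g(w)/L$ is a convex combination of two points of $\mathcal W$. Hence no clipping occurs, and $r(w)=\|g(w)\|$.

Suppose that $r(w)\le at\Delta\epsilon_0/2$. Then $\|w\|\le2t\Delta$. Block averaging and clipping do not increase distances in $\|\cdot\|$, so
$$\|y(w)-\bar\varphi(w)\|\le\epsilon_0/2 .$$
By independence and the bound $\operatorname{Var}Q(w)_i\le\Delta|w_i|$,
$$\mathbb E\|y(Q(w))-y(w)\|^2\le\frac{\Delta\|w\|}{Bt^2\Delta^2}\le\frac2{Bt}.$$
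It follows that $\|\bar\varphi(w)-\varphi(y(w))\|\le\lambda\sqrt{2/(Bt)}\le\epsilon_0/2$. Therefore $y(w)$ is an $\epsilon_0$-approximate fixed point of $\varphi$, and it is computed from $w$ without queries.

Since $at\Delta\ge\epsilon^*/(16\lambda^2)$, Fact 2 proves the claim. If $B$ does not divide $d$, we set $h_i=0$ on the remaining coordinates. They form at most half of all coordinates, so the required residual changes by a factor of at most $\sqrt2$. ∎

### E. Proof of Theorem 2(c)

Let $\delta=\rho^2\Delta$ and $\gamma=\theta^2/16$, and fix an equilibrium $w^\circ$. The algorithm builds a short list that contains roundings of $w^\circ$. It then reconstructs $w^\circ$ from a few of them, in the manner of Maurey's empirical method.

*Step 1: Localization.* Part (a) with $\sigma=0$ produces $w$ with $\mathbb E\|w-\Psi(w)\|\le5\delta$. For $\rho\le\frac12$, its proof needs only $O(\log(1/\delta))$ rounds of $O(\rho^{-4})$ queries. By (2),
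$$\|w-w^\circ\|\le4\|w-\Psi(w)\|+4\delta .$$
With probability at least $0.95$, we thus have $\|w-w^\circ\|\le A\delta$ for $A=480$. We condition on such a $w$.

*Step 2: The list.* Draw independent $U^1,\dots,U^J$, where $J=O(\gamma^{-2})$ is fixed in Step 3. For a tuple $(q^1,\dots,q^J)\in\mathcal G^J$, define the cost of entry $q_i^j$ as the infimum of $|z|$ over all $z$ with
$$\Delta\lfloor(w_i+z)/\Delta+U_i^j\rfloor=q_i^j .$$
The cost of a tuple is the sum of the costs of its entries.

For one entry, the possible costs are $0$, $\Delta(m-V)$, and $\Delta(m-1+V)$ for $m\ge1$, where $V$ is uniform on $[0,1)$. The expected sum of $e^{-\mathrm{cost}/\delta}$ over its values is at most
$$1+2\int_0^\infty e^{-\Delta x/\delta}dx=1+2\rho^2 .$$
By independence, the expected sum over all tuples is at most $e^{2\rho^2dJ}$.

Call $q^j=Q_{U^j}(w^\circ)$ the *true tuple*. By (1), its entry $(i,j)$ has nonzero cost with probability at most $|w_i^\circ-w_i|/\Delta$, and this cost never exceeds $|w_i^\circ-w_i|$. Its expected total cost is therefore at most $\delta A^2\rho^2dJ$.

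Let $\mathcal L$ consist of all tuples of cost at most $20\delta A^2\rho^2dJ$. By Markov's inequality, each of the following has probability at least $0.95$:

- $\mathcal L$ contains the true tuple.
- $|\mathcal L|\le20\exp\big((2+20A^2)\rho^2dJ\big)$.

The algorithm stops if $\mathcal L$ is larger than this bound.

*Step 3: Candidates.* Let $\hat S$ average $O((\gamma\rho)^{-2})$ fresh samples of $S(Q(w))$. Each sample has variance at most $\rho^2\Delta^2/4=\delta^2/(4\rho^2)$. For every tuple in $\mathcal L$, form
$$\hat w=\Pi\Big(\hat S+\frac1J\sum_{j=1}^J\big[S(q^j)-S(Q_{U^j}(w))\big]\Big).$$
For the true tuple, the argument of $\Pi$ has mean $\mathbb E\,S(Q(w^\circ))$, whose projection is $w^\circ$. By (1), the average over $j$ has variance at most
$$\frac{\rho^2(A^2\delta^2+\Delta A\delta)}J\le\frac{(A^2+A)\delta^2}J .$$
We choose the sample sizes so that the total variance is at most $\gamma^2\delta^2/20$. Then $\|\hat w-w^\circ\|\le\gamma\delta$ with probability at least $0.95$. In that case, the first inequality in (2) gives
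$$\|\hat w-\Psi(\hat w)\|\le(2\gamma+\sqrt\gamma)\,\delta\le\theta\delta/2 .$$

*Step 4: Selection.* For each candidate, estimate $\|\hat w-\Psi(\hat w)\|$ by the median of $O(\log(2|\mathcal L|))$ independent estimates. Each of these uses $O((\theta\rho)^{-2})$ fresh roundings. With probability at least $0.95$, all medians are accurate to within $\theta\delta/4$. The candidate with the smallest median then has residual at most $L\theta\delta=\theta\epsilon^*$.

The total failure probability is at most $1/4$. Since $J=O(\theta^{-4})$, the number of queries is as claimed. ∎

## References

[1] M. Kim, W. Saad, M. Mozaffari, and M. Debbah, "Green, quantized federated learning over wireless networks: An energy-efficient design," arXiv:2207.09387, 2022.

[2] Y. Bengio, N. Léonard, and A. Courville, "Estimating or propagating gradients through stochastic neurons for conditional computation," arXiv:1308.3432, 2013.

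[3] M. Courbariaux, Y. Bengio, and J.-P. David, "BinaryConnect: Training deep neural networks with binary weights during propagations," in *Proc. NeurIPS*, 2015.

[4] H. Li, S. De, Z. Xu, C. Studer, H. Samet, and T. Goldstein, "Training quantized nets: A deeper understanding," in *Proc. NeurIPS*, 2017.

[5] M. Nikdan, A. Zandieh, D. Alistarh, and V. Mirrokni, "ECO: Quantized training without full-precision master weights," arXiv:2601.22101, 2026.

[6] S.-A. Xu, H. Li, J. Ma, and Y. Cui, "Beyond shadow weights: Quantization-aware training as quantized-endpoint descent," arXiv:2609.21834, 2026.

[7] Y. Bai, Y.-X. Wang, and E. Liberty, "ProxQuant: Quantized neural networks via proximal operators," in *Proc. ICLR*, 2019.

[8] M. Nagel, M. Fournarakis, Y. Bondarenko, and T. Blankevoort, "Overcoming oscillations in quantization-aware training," in *Proc. ICML*, 2022.

[9] P. Yin, J. Lyu, S. Zhang, S. Osher, Y. Qi, and J. Xin, "Understanding straight-through estimator in training activation quantized neural nets," in *Proc. ICLR*, 2019.

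[10] "What does straight-through SGD converge to? Rounded activations and quantized weights," arXiv:2612.41547.

[11] A. Deligkas, J. Fearnley, A. Hollender, and T. Melissourgos, "Pure-Circuit: Strong inapproximability for PPAD," in *Proc. IEEE FOCS*, 2022.

[12] A. Rubinstein, "Settling the complexity of computing approximate two-player Nash equilibria," in *Proc. IEEE FOCS*, 2016.

[13] Y. Babichenko, "Query complexity of approximate Nash equilibria," *J. ACM*, vol. 63, no. 4, 2016.

[14] J. Fearnley, P. W. Goldberg, A. Hollender, and R. Savani, "The complexity of gradient descent: CLS = PPAD ∩ PLS," in *Proc. ACM STOC*, 2021.

[15] L. Schuchman, "Dither signals and their effect on quantization noise," *IEEE Trans. Commun. Technol.*, vol. 12, no. 4, 1964.

[16] M. D. Hirsch, C. H. Papadimitriou, and S. A. Vavasis, "Exponential lower bounds for finding Brouwer fixed points," *J. Complexity*, vol. 5, no. 4, 1989.

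[17] A. B. Taylor, J. M. Hendrickx, and F. Glineur, "Smooth strongly convex interpolation and exact worst-case performance of first-order methods," *Math. Program.*, vol. 161, 2017.

[18] O. Devolder, F. Glineur, and Y. Nesterov, "First-order methods of smooth convex optimization with inexact oracle," *Math. Program.*, vol. 146, 2014.
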